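# When Alternating Gradient Flows Are Exact: Saddles and Jump Times of Fully Connected Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks trained from small initialization acquire features one at a time, but the order and timing of these events are known rigorously in few models. Kunin et al. (2025) proposed Alternating Gradient Flows (AGF) to predict both. They proved the prediction for diagonal linear networks and conjectured explicit saddles and jump times for fully connected linear networks with arbitrary input covariance. We show that the conjecture is false as stated and, for data with simple spectra, give a necessary and sufficient condition for it to hold. The condition concerns finitely many trajectories determined by the data. When it holds, we approximate gradient flow uniformly over all of training, with an error that is a power of the initialization scale. We verify the condition for almost every covariance below an explicit spectral threshold, at any width and dimension, and for every non-commuting covariance in input dimension two.

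## 1 Introduction

A network trained from small weights often learns in bursts. The loss stalls, falls as a new feature appears, and stalls again. A theory of this process should say which feature appears next and when.

One line of work answers both questions for models with special structure. Diagonal linear networks reduce to mirror flows, whose vanishing initialization limit is understood [2, 3], and ReLU networks can be analyzed on orthogonal inputs [4]. For fully connected linear networks, explicit jump times are known with whitened or commuting covariances and structured initializations [5, 6, 7].

A second line of work describes the process algorithmically. Greedy low-rank learning [8] and the saddle-to-saddle picture [9] predict which critical points are visited. The Alternating Gradient Flows (AGF) framework of Kunin et al. [1] also predicts the times. Its authors prove that AGF and gradient flow (GF) have the same limit in diagonal networks [1, Section 3]. For fully connected networks with general input covariance they leave this as a conjecture [1, Section 4]. The obstacle they identify is that each loss drop changes the singular vectors of the residual. It is then unclear how growth accumulated before a drop carries over.

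In this work we determine when the conjecture holds, for almost every initialization and any width. Our contributions are:

1. We prove a necessary and sufficient condition for GF to converge to the AGF sequence. Under this condition we also obtain the shape of every drop and a polynomial convergence rate (Section 3).
2. We verify the condition for almost every covariance below a spectral threshold, and for all non-commuting covariances in input dimension two (Section 4).
3. We disprove the unrestricted conjecture. One example violates the predicted order, and another violates the rule that produces the jump times (Section 5).

Appendix A discusses the closest earlier results and the origin of our tools. Appendices B and C contain the proofs.

## 2 The AGF Prediction for Fully Connected Linear Networks

**Setup and notation.** The network is $x\mapsto\beta x$, where $\beta=AV^\top$, $A\in\mathbb R^{c\times H}$ and $V\in\mathbb R^{d\times H}$. The data enter through $\Sigma=\mathbb E[xx^\top]\succ0$ and $C=\mathbb E[yx^\top]\ne0$. Up to a constant, the square loss is
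$$\mathcal L(\beta)=\tfrac12\|\beta-C\Sigma^{-1}\|_\Sigma^2,\qquad \langle\beta,\beta'\rangle_\Sigma=\operatorname{tr}(\beta\Sigma\beta'^\top).$$
Stack the weights as $Z=(A;V)\in\mathbb R^{n\times H}$, with $n=c+d$. Then GF reads
$$\dot Z=MZ,\qquad M=\begin{pmatrix}0&R\\R^\top&0\end{pmatrix},\qquad R=C-\beta\Sigma. \tag{1}$$
We take $Z(0)=\alpha\bar Z$ with $\bar Z$ fixed and $\alpha\to0$. Put $\eta=\log(1/\alpha)$ and $m=\min(H,\operatorname{rank}C)$. Unmarked matrix norms are operator norms. Weights are *balanced* if $A^\top A=V^\top V$.

**Saddles.** Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $K=C\Sigma^{-1}C^\top$, and let $P_k$ project onto its top $k$ eigenvectors. The best predictor of rank $k$ [10], its loss and its residual are
$$\beta_k=P_kC\Sigma^{-1},\qquad \ell_k=\tfrac12\sum_{i>k}\mu_i,\qquad R_k=(I-P_k)C.$$
Write $\sigma^{(k)}_1\ge\sigma^{(k)}_2\ge\cdots$ for the singular values of $R_k$, and $\sigma_i=\sigma_i^{(0)}$ for those of $C$. All these lists are padded with zeros. The data have *simple spectra* if
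$$\mu_1>\dots>\mu_{m+1}\qquad\text{and}\qquad \sigma^{(k)}_1>\dots>\sigma^{(k)}_{m-k+1}\quad(0\le k<m).$$

Let $M_k$ be the matrix $M$ at $\beta_k$. Its nonzero eigenvalues are the nonzero numbers $\pm\sigma_i^{(k)}$. Let $z_i^{(k)}$ be a unit eigenvector for $\sigma_i^{(k)}$. We call $\bar Z$ *admissible* if $\bar Z^\top z^{(0)}_1,\dots,\bar Z^\top z_m^{(0)}$ are linearly independent. A Gaussian initialization is admissible almost surely.

**Jump times.** Define continuous accumulated utilities $\mathcal S_1,\dots,\mathcal S_m$ and times $\tau_k$ recursively, starting from $\tau_0=0$ and $\mathcal S_j(0)=0$. On $[\tau_k,\tau_{k+1}]$, the function $\mathcal S_j$ has slope $\sigma^{(k)}_{j-k}$ if $j>k$ and equals $1$ if $j\le k$. The time $\tau_{k+1}$ is when $\mathcal S_{k+1}$ reaches $1$. Equivalently,
$$\sum_{k<j}\sigma^{(k)}_{j-k}\,(\tau_{k+1}-\tau_k)=1\qquad(1\le j\le m).$$
Simple spectra make these times strictly increasing. Set $\tau_{m+1}=\infty$. The conjecture of [1, Section 4] is that
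$$\lim_{\alpha\to0}\beta(\tau\eta)=\beta_k\qquad\text{for all }0\le k\le m\text{ and }\tau\in(\tau_k,\tau_{k+1}). \tag{2}$$

## 3 A Criterion That Decides When AGF and GF Agree

**Cost minimization follows a canonical trajectory.** Let $Z_k\in\mathbb R^{n\times k}$ be a balanced factorization of $\beta_k$. For $1\le k\le m$ and $\sigma=\sigma_1^{(k-1)}$, Lemma B.4 constructs a solution of (1) of width $k$ with
$$\zeta_k(t)=\big(Z_{k-1},\ e^{\sigma t}z_1^{(k-1)}\big)+O(e^{2\sigma t})\qquad(t\to-\infty).$$
It describes one new neuron growing from zero in the direction of maximal utility. Let $g_k(t)$ be its predictor. We say that $\zeta_k$ *lands* if $g_k(t)\to\beta_k$ as $t\to+\infty$.

**Accumulated utility must survive each drop.** Let $\Pi_k(t)$ be the orthogonal projector onto the range of $\zeta_k(t)$. An infinitesimal extra neuron obeys $\dot z=Mz$, with $M$ evaluated along $\zeta_k$. Its component orthogonal to the active neurons obeys the linear equation with generator
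$$N_k(t)=(I-2\Pi_k)\,M\,(I-\Pi_k).$$
Let $\Psi_k(t,s)$ be the propagator of this equation. If $\zeta_k$ lands, the following limit exists for $1\le i\le m-k$ (Lemma B.5):
$$\theta_{k,i}=\lim_{h\to\infty}\det\Big[e^{-h(\sigma_a^{(k)}+\sigma_{b+1}^{(k-1)})}\big\langle z_a^{(k)},\Psi_k(h,-h)\,z_{b+1}^{(k-1)}\big\rangle\Big]_{a,b\le i}. \tag{3}$$
It measures how much of the leading $i$ dormant directions before the drop reaches the leading $i$ directions after it. Changing $Z_{k-1}$ or the signs of eigenvectors affects only its sign.

**Definition.** Data with simple spectra are *regular* if $\zeta_1,\dots,\zeta_m$ land and every $\theta_{k,i}$ is nonzero.

Regularity depends on $(C,\Sigma,m)$ alone. It involves neither $\alpha$ nor $\bar Z$.

**Theorem 1.** *Let the data have simple spectra and let $\bar Z$ be admissible. Then (2) holds if and only if the data are regular. In that case there are constants $\delta>0$ and $t_1,\dots,t_m$, independent of $\alpha$, such that with $T_k=\tau_k\eta+t_k$,*
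$$\sup_{t\ge0}\Big\|\beta(t)-\sum_{k=1}^m\big(g_k(t-T_k)-\beta_{k-1}\big)\Big\|=O(\alpha^\delta). \tag{4}$$
*Moreover, for $j\le m$ and each $\tau>0$ other than a jump time, the $j$-th singular value of $Z(\tau\eta)$ has exact order $\alpha^{1-\mathcal S_j(\tau)}$.*

The last statement identifies the accumulated utilities of AGF with the logarithmic sizes of the singular values of the weights. The proof follows volumes spanned by the dormant directions. An $i$-dimensional volume grows at rate $\sigma_1^{(k)}+\dots+\sigma_i^{(k)}$ on plateau $k$ and acquires the factor $|\theta_{k,i}|$ at drop $k$. A nonzero factor shifts later drops by a constant. A zero factor costs a power of $\alpha$, which cannot be recovered on the predicted schedule.

## 4 AGF Is Exact for Almost Every Covariance Below a Spectral Threshold

We next give conditions that can be checked by linear algebra. Neither requires $\Sigma$ to commute with $C^\top C$.

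**Theorem 2.** *Fix $C$ with $\sigma_1>\dots>\sigma_{m+1}$, and let*
$$\mathcal G=\{\Sigma\succ0:\ \|\Sigma\|\,\mu_{k+1}<\sigma_k^2\ \text{ for }1\le k\le m\}.$$
*This set is open and connected, and it contains every $\Sigma$ with*
$$\operatorname{cond}(\Sigma)<\min_{k\le m}(\sigma_k/\sigma_{k+1})^2, \tag{5}$$
*where division by zero gives $+\infty$. For every $\Sigma\in\mathcal G$, the spectra are simple and all $\zeta_k$ land. The irregular $\Sigma\in\mathcal G$ form the zero set of a real-analytic function that is nonzero at $\Sigma=I$. Hence (2) and (4) hold on an open subset of $\mathcal G$ of full measure, for every admissible $\bar Z$.*

The main ingredient is an inequality that needs no spectral threshold: along $\zeta_k$ the loss falls by at least $(\sigma_1^{(k-1)})^2/(2\|\Sigma\|)$. In $\mathcal G$, this takes $\zeta_k$ below every suboptimal critical value of width $k$. The coefficients $\theta_{k,i}^2$ are then analytic on all of $\mathcal G$, and it suffices to compute them at $\Sigma=I$.

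In input dimension two, neither the threshold nor the exceptional set is needed.

**Theorem 3.** *Let $d=2$ and $\sigma_1>\sigma_2>0$. If $\Sigma$ does not commute with $C^\top C$, then the spectra are simple and the data are regular.*

## 5 AGF Can Fail in Two Different Ways

**The predicted order can be wrong.** Suppose $\Sigma$ commutes with $C^\top C$. Choose a singular value decomposition $C=\sum_i\sigma_iu_iv_i^\top$ with $\Sigma v_i=s_iv_i$.

**Proposition 4.** *Commuting data with simple spectra are regular if and only if $\mu_k=\sigma_k^2/s_k$ for all $k\le m$. In that case every $|\theta_{k,i}|$ equals $1$.*

For example, take
$$C=\begin{pmatrix}2&0\\0&1\end{pmatrix},\qquad \Sigma=\begin{pmatrix}8&\varepsilon\\ \varepsilon&1\end{pmatrix}.$$
At $\varepsilon=0$ the first drop fits the first coordinate, whereas $\beta_1$ fits the second, so (2) fails. For every small $\varepsilon\ne0$, Theorem 3 shows that (2) holds. An arbitrarily weak input correlation therefore changes the first plateau.

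Proposition 4 also shows that (5) is optimal as a guarantee of landing. Suppose the nonzero $\sigma_i$ are distinct and $\sigma_{k+1}>0$. Take $\Sigma=I+(\kappa-1)v_kv_k^\top$ with $\kappa$ slightly above $(\sigma_k/\sigma_{k+1})^2$. Then $\operatorname{cond}(\Sigma)=\kappa$ and $\zeta_k$ does not land.

**Accumulated utility can fail to transfer.** The conjecture can also fail when every cost minimization step reaches the predicted saddle.

**Proposition 5.** *Let $H\ge3$ and*
$$C=\begin{pmatrix}4&3&0\\3&4&0\\0&0&2\end{pmatrix},\qquad \Sigma=C^\top\operatorname{diag}(3,2,1)^{-1}C.$$
*The spectra are simple and all three trajectories land, but $\theta_{1,1}=0$. Thus (2) fails for every admissible $\bar Z$.*

Here the recursion for $\tau_2$ credits the second feature with growth that took place in a different block of coordinates.

## 6 Discussion, Limitations, and Future Work

We have extended the proved correspondence between AGF and GF from diagonal to fully connected linear networks and, for simple spectra, characterized its failures. The AGF jump times rest on the assumption that dormant directions keep their ranking through a drop. The coefficients $\theta_{k,i}$ decide whether this is justified.

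We do not prove that almost every covariance outside $\mathcal G$ is regular when $d\ge3$. Theorem 1 still applies there, but the set on which all trajectories land may be disconnected, which blocks our continuation argument. We also do not identify the full limit for irregular data, and our constants are not uniform in the dimension. Nonlinear networks with a nonzero linear term at the origin are a natural next case, since their dormant neurons also obey a linear equation to leading order.

## A Additional Related Work

**Greedy low-rank learning.** The trajectories $\zeta_k$ are the limiting phases of the algorithm of Li, Luo and Lyu [8], and Lemma B.4 is a variant of their escape theorem. Their treatment of later phases assumes that GF approaches each saddle with a suitable alignment. Theorem 1 derives that alignment and the elapsed time. Jin et al. [11] prove passage near the best solution of each rank in symmetric matrix sensing, under a restricted isometry assumption. The recursion for $\tau_k$ is due to [1].

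**Solvable dynamics.** Martin, Bach and Biroli [7] obtain jump times from a closed-form solution, assuming whitened inputs and isotropic imbalance. We use no closed form. Berthier and Pillaud-Vivien [3] treat a mirror flow on positive semidefinite matrices, which is a different dynamics from (1).

**Tools.** The description of critical points in Lemma C.2 is due to [12], and the Riemannian structure in Lemma B.5 to [13]. Lemma B.2 is asymptotic integration in the manner of Levinson, and the series in Lemma B.4 follows Poincaré's method. The coefficients $\theta_{k,i}$ are analogues of the Evans function, whose construction by exterior powers appears in [14].

## B Complete Proofs for the Criterion

We assume simple spectra throughout. Let $X=ZZ^\top$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $q_j$. Since $\beta$ is a block of $X$, we may write $M=M(X)$, and $X$ obeys the autonomous equation $\dot X=MX+XM$. Put $X_k=Z_kZ_k^\top$. From $R_k\beta_k^\top=0$ and $R_k^\top\beta_k=0$ we get $M_kZ_k=0$.

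The flow preserves the rank of $Z$ and the imbalance $B=A^\top A-V^\top V$. For our initialization $B=O(\alpha^2)$. Also,
$$(AA^\top)^2=\beta\beta^\top+ABA^\top,\qquad (VV^\top)^2=\beta^\top\beta-VBV^\top.$$
The loss decreases, so $\beta$ is bounded. These identities then bound $Z$ uniformly in $t\ge0$ and $\alpha\le1$. The positive semidefinite square root is $\frac12$-Hölder, so on bounded sets they also give
$$\|X-X_k\|^2=O\big(\|\beta-\beta_k\|+\|B\|\big). \tag{6}$$

### B.1 Utility maximization

**Lemma B.1.** *Suppose $\lambda_k>0$ and $\lambda_{k+1}\le\lambda_k/2$ on a time interval. Let $\Pi$ project onto $q_1,\dots,q_k$, and put $Q=I-\Pi$ and $Y=QXQ$. Then*
$$\dot Y=\tilde NY+Y\tilde N^\top,\qquad \tilde N=(I-2\Pi)MQ+O(\lambda_{k+1}/\lambda_k).$$

*Proof.* Since $Q$ commutes with $X$, differentiation gives the equation with $\tilde N=QMQ+\dot QQ$. Differentiating $Q^2=Q$ gives $Q\dot QQ=0$. Differentiating $QX=XQ$ gives, for $a\le k<b$,
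$$q_a^\top\dot Qq_b=-\frac{\lambda_a+\lambda_b}{\lambda_a-\lambda_b}\,q_a^\top Mq_b.$$
Hence $\dot QQ=-\Pi MQ+O(\lambda_{k+1}/\lambda_k)$. ∎

We write $\Lambda^i$ for the $i$-th exterior power.

**Lemma B.2.** *Let $N(t)$ be continuous and converge exponentially to symmetric matrices $N_\pm$ as $t\to\pm\infty$. Suppose each $N_\pm$ has a gap after its $i$ largest eigenvalues. Let $\rho_\pm$ be their sum and $f_\pm$ the unit wedge product of their eigenvectors. Then there are $\theta\in\mathbb R$ and $\gamma>0$ with the following property. If $a,b\ge0$ and $\epsilon=\int_{-a}^b\|\tilde N-N\|\le1$, the propagator $\tilde\Psi$ of $\tilde N$ from $-a$ to $b$ satisfies*
$$e^{-\rho_-a-\rho_+b}\,\Lambda^i\tilde\Psi=\theta f_+f_-^\top+O\big(e^{-\gamma\min(a,b)}+\epsilon\big). \tag{7}$$

*Proof.* The exterior power of the propagator of $N$ is generated by the additive compound $N^{[i]}$, which is linear in $N$. The matrices $G_\pm=N_\pm^{[i]}-\rho_\pm I$ are negative semidefinite, with kernels spanned by $f_\pm$.

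Normalize the generator by subtracting $\rho_\pm I$ on $\pm t>0$. It then differs from $G_\pm$ by an integrable function. By Grönwall's inequality, all its forward propagators are uniformly bounded. By Duhamel's formula, a bounded $L^1$ perturbation of size $\epsilon$ changes them by $O(\epsilon)$.

Let $\Gamma_h$ be the normalized propagator from $-h$ to $h$, and put $\theta_h=f_+^\top\Gamma_hf_-$. For $h\le\min(a,b)/2$, replace $\tilde N$ by $N$ on $[-h,h]$ and by $N_\pm$ elsewhere. For some $\gamma>0$, the left side of (7) equals
$$e^{(b-h)G_+}\Gamma_he^{(a-h)G_-}+O(e^{-2\gamma h}+\epsilon)=\theta_hf_+f_-^\top+O(e^{-2\gamma h}+\epsilon).$$
Taking $\tilde N=N$ and $a=b\ge2h$ gives $\theta_a-\theta_h=O(e^{-2\gamma h})$. Thus $\theta_h=\theta+O(e^{-2\gamma h})$ for some $\theta$. Now take $h=\min(a,b)/2$. ∎

### B.2 Cost minimization

**Lemma B.3.** *For $1\le k\le m$ there is $\gamma>0$ such that $\mathcal L(\beta)-\ell_k\ge\gamma\|\beta-\beta_k\|_F^2$ whenever $\operatorname{rank}\beta\le k$. For bounded weights of any width,*
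$$\|X-X_k\|^4=O\big((\mathcal L(\beta)-\ell_k)_++\lambda_{k+1}+\|B\|^2\big). \tag{8}$$

*Proof.* Put $D=C\Sigma^{-1/2}$, $D_k=P_kD$ and $F=(\beta-\beta_k)\Sigma^{1/2}$. Choose $p\in(\sqrt{\mu_{k+1}/\mu_k},1)$. By the Eckart–Young theorem, $D_k$ is a best rank-$k$ approximation of $D_k+(D-D_k)/p$. Comparing it with $D_k+F$ gives $2\langle D-D_k,F\rangle\le p\|F\|_F^2$. Therefore
$$2(\mathcal L(\beta)-\ell_k)=\|F\|_F^2-2\langle D-D_k,F\rangle\ge(1-p)\|F\|_F^2.$$
For (8), truncate $X$ to its top $k$ eigenvalues. This moves $\beta$ by at most $\lambda_{k+1}$, to a matrix of rank at most $k$. Apply the first claim and then (6). ∎

**Lemma B.4.** *Let $1\le k\le m$, $\sigma=\sigma_1^{(k-1)}$, $z=z_1^{(k-1)}$ and $s=e^{2\sigma t}$.*

*(i) Equation (1) has a unique solution $\zeta_k(t)=(U(s),\sqrt s\,F(s))$, $t\in\mathbb R$, with $U,F$ analytic at $s=0$, $U(0)=Z_{k-1}$ and $F(0)=z$. The functions $U,F$ can locally be chosen jointly analytic in $(s,\Sigma)$.*

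*(ii) Fix a width of at least $k$. For every $a>0$ there is $a'>0$ such that the following holds for large $T$. Suppose $(\tilde U(t),e^{\sigma t}\tilde F(t))$ solves (1), and $(\tilde U,\tilde F)(-T)$ is within $e^{-aT}$ of $(Z_{k-1},(z,0))$. Then $(\tilde U,\tilde F)(t)$ is within $e^{-a'T}$ of $(U(s),(F(s),0))$ for $-T\le t\le a'T$.*

*Proof.* For $x=(U,F)$, with any number of columns in $F$, equation (1) becomes the polynomial system
$$\dot x=f(x,s)=\big(MU,\ (M-\sigma I)F\big),\qquad M=M(UU^\top+sFF^\top).$$
At $x_*=(Z_{k-1},(z,0))$ we have $f(x_*,0)=0$. The Jacobian $G=\partial_xf(x_*,0)$ is block triangular. One diagonal block is minus the Hessian of the width-$(k-1)$ loss at its global minimizer $Z_{k-1}$. The other is multiplication by $M_{k-1}-\sigma I\preceq0$. So the spectrum of $G$ lies in $(-\infty,0]$.

(i) Write $x=x_*+\xi$ with $\xi=\sum_{j\ge1}\xi_js^j$. The equation is $2\sigma s\xi'-G\xi=h(\xi,s)$, where every monomial of the polynomial $h$ contains $s$ or is at least quadratic in $\xi$. The inverses $(2\sigma jI-G)^{-1}$, $j\ge1$, exist and are uniformly bounded. The coefficients are therefore determined recursively.

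For small $s_0$, the corresponding fixed-point map is a contraction on a small ball in the norm $\sum_j\|\xi_j\|s_0^j$, so the series converges. The contraction is uniform under small complex perturbations of $(\Sigma,\sigma,z,Z_{k-1})$. The last three can be chosen analytically in $\Sigma$, since $\sigma$ is simple and $X_{k-1}$ is analytic of constant rank. This gives analytic dependence. The solution has zero imbalance and decreasing loss, so it is bounded and extends to all $t$.

(ii) We may assume $a<2\sigma$, so the two solutions are $O(e^{-aT})$ apart at time $-T$. Choose an inner product in which $\langle G\xi,\xi\rangle\le\frac a4|\xi|^2$. On a convex neighborhood of $(x_*,0)$, the Jacobian $\partial_xf$ obeys the same bound with $a/2$. The distance thus stays $O(e^{-aT/2})$ up to a fixed negative time $t_0$.

After $t_0$, use the original equation (1), which is Lipschitz on a bounded neighborhood of the orbit $(\zeta_k,0)$. Up to time $a'T$ the distance grows by at most $e^{O(a'T+1)}$. Take $a'$ small. ∎

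**Lemma B.5.** *The smallest singular values of $(U(s),F(s))$ for $0\le s\le1$, and of $\zeta_k(t)$ for $t\ge0$, are bounded away from zero. If $\zeta_k$ lands, then $\zeta_k\zeta_k^\top$, $\Pi_k$ and $N_k$ converge exponentially at both ends, and the limits (3) exist.*

*Proof.* The matrix $(Z_{k-1},z)$ has rank $k$, because the columns of $Z_{k-1}$ lie in $\ker M_{k-1}$. The flow preserves rank, which gives the first bound by compactness. For $t\ge0$ we have $\mathcal L(g_k(t))\le\mathcal L(g_k(0))<\ell_{k-1}$. So no forward limit point has rank below $k$, which gives the second bound. Exponential convergence at $-\infty$ follows from Lemma B.4(i).

Since $\zeta_k$ is balanced, $\zeta_k\zeta_k^\top$ and $\Pi_k$ are analytic functions of $g=g_k$ on the manifold of rank-$k$ matrices, and
$$\dot g=-\mathcal A_g\nabla\mathcal L(g),\qquad \mathcal A_g\Delta=(gg^\top)^{1/2}\Delta+\Delta(g^\top g)^{1/2}. \tag{9}$$
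The self-adjoint operator $\mathcal A_g$ is positive definite on the tangent space and zero on its orthogonal complement. Thus (9) is an analytic Riemannian gradient flow. By Lemma B.3, $\beta_k$ is a nondegenerate minimum, hence a linearly stable equilibrium. Landing is therefore exponential.

Finally, $N_k(-\infty)=M_{k-1}-\sigma zz^\top$ and $N_k(+\infty)=M_k$. Simple spectra allow us to apply Lemma B.2 for $i\le m-k$, with
$$f_-=z_2^{(k-1)}\wedge\dots\wedge z_{i+1}^{(k-1)},\qquad f_+=z_1^{(k)}\wedge\dots\wedge z_i^{(k)}.$$
Its constant $\theta$ is the limit (3). ∎

### B.3 AGF in action: proof of Theorem 1

Write $x\approx y$ if $\|x-y\|=O(\alpha^\delta)$ for some $\delta>0$, uniformly over the stated times. For $0\le k<m$, consider the following hypothesis.

**(H$_k$)** There are constants $b_{k,j}>0$, for $k<j\le m$, such that for each fixed $\tau\in(\tau_k,\tau_{k+1})$, at time $\tau\eta$,
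$$X\approx X_k,\qquad \alpha^{-2(1-\mathcal S_j(\tau))}\lambda_j\approx b_{k,j},\qquad q_j\approx\pm z^{(k)}_{j-k},\qquad \lambda_{j+1}/\lambda_j\approx0.$$

Let $Y=\sum_{j>k}\lambda_jq_jq_j^\top$ and $w_i(\tau)=\prod_{j=k+1}^{k+i}\alpha^{2(1-\mathcal S_j(\tau))}$. The top eigenvalue of $\Lambda^iY$ is $\lambda_{k+1}\cdots\lambda_{k+i}$, with eigenvector $q_{k+1}\wedge\dots\wedge q_{k+i}$. The next eigenvalue is smaller by the factor $\lambda_{k+i+1}/\lambda_{k+i}$. So the last three assertions of (H$_k$) are equivalent to
$$w_i(\tau)^{-1}\Lambda^iY\approx b_i\,ff^\top,\qquad f=z_1^{(k)}\wedge\dots\wedge z_i^{(k)},\qquad 1\le i\le m-k, \tag{10}$$
with constants $b_i>0$.

**Step 0: the first plateau.** We have
$$\tfrac{d}{dt}\|Z\|_F^2=2\operatorname{tr}(Z^\top M_0Z)-4\|\beta\|_\Sigma^2\le2\sigma_1\|Z\|_F^2.$$
For $0<\tau<\tau_1=1/\sigma_1$, this gives $X\approx0$ and $M\approx M_0$ on $[0,\tau\eta]$. Apply Lemma B.2 with the constant generator $M_0$, for which $\theta=1$, centered at the midpoint of this interval. We obtain (10), with $b_i$ the Gram determinant of $\bar Z^\top z_1^{(0)},\dots,\bar Z^\top z_i^{(0)}$. Admissibility gives (H$_0$).

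**Step 1: a drop.** Assume (H$_{k-1}$), where $1\le k\le m$. Fix $\tau^-\in(\tau_{k-1},\tau_k)$ and put
$$\sigma=\sigma_1^{(k-1)},\qquad t_k=-\frac{\log b_{k-1,k}}{2\sigma},\qquad T_k=\tau_k\eta+t_k,\qquad T=T_k-\tau^-\eta.$$
At time $\tau^-\eta$, factor the top $k-1$ spectral part of $X$ as $\tilde U\tilde U^\top$ with $\tilde U\approx Z_{k-1}$. This is possible because $U\mapsto UU^\top$ is a submersion onto the positive semidefinite matrices of rank $k-1$. Let $\tilde F$ have columns $e^{\sigma T}\sqrt{\lambda_j}\,q_j$ for $j\ge k$. With the appropriate sign of $q_k$, (H$_{k-1}$) and the choice of $t_k$ give $\tilde F\approx(z_1^{(k-1)},0)$.

Since $X$ evolves autonomously, we may evolve $(\tilde U,e^{-\sigma T}\tilde F)$ in place of $Z$. Let $\Pi$ be the top-$k$ spectral projector of $X$. We claim that for some $\varepsilon>0$, on $[\tau^-\eta,\,T_k+\varepsilon\eta]$,
$$X(t)\approx(\zeta_k\zeta_k^\top)(t-T_k),\qquad \Pi(t)\approx\Pi_k(t-T_k),\qquad \lambda_{k+1}/\lambda_k\approx0. \tag{11}$$
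The first assertion follows from Lemma B.4(ii), because $T$ has exact order $\eta$.

For the other two, write $X=X'+X''$, where $X'$ comes from the first $k$ columns. Put $h=\min(1,e^{\sigma(t-T_k)})$. By Lemmas B.4(ii) and B.5, the ratio $\lambda_k(X')/h^2$ is bounded below, $X''/h^2\approx0$, and the projector onto the range of $X'$ is $\approx\Pi_k(t-T_k)$. The Weyl and Davis–Kahan inequalities give (11).

**Step 2: the next plateau.** Assume also that $\zeta_k$ lands. By (11) and Lemma B.5, the loss at time $T_k+\varepsilon\eta$ is $\approx\ell_k$. Monotonicity gives
$$(\mathcal L(\beta(t))-\ell_k)_+\approx0\qquad(t\ge T_k+\varepsilon\eta). \tag{12}$$
If $k=m$, this implies $\beta(t)\approx\beta_m$ at all those times. When $m=H$, use Lemma B.3. When $m=\operatorname{rank}C$, use $\mathcal L(\beta)=\frac12\|\beta-\beta_m\|_\Sigma^2$.

Now let $k<m$. Fix $\tau^+\in(\tau_k,\tau_{k+1})$ and shrink $\varepsilon$ below $\tau^+-\tau_k$. Suppose (11) holds on $[\tau^-\eta,t]$ for some $t\in[T_k+\varepsilon\eta,\tau^+\eta]$. By Lemma B.1, the generator of $Y$ is $\approx N_k(\cdot-T_k)$ there. The interval has length $O(\eta)$, so the integrated error is also $\approx0$.

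At the left endpoint, (H$_{k-1}$) gives
$$w_i(\tau^-)^{-1}\Lambda^iY\approx\Big(\prod_{j=k+1}^{k+i}b_{k-1,j}\Big)f_-f_-^\top.$$
The slopes of $\sum_{j=k+1}^{k+i}\mathcal S_j$ just before and after $\tau_k$ are exactly the numbers $\rho_-$ and $\rho_+$ of Lemma B.2. That lemma therefore gives
$$w_i(t/\eta)^{-1}\Lambda^iY(t)\approx\theta_{k,i}^2\,e^{2(\rho_--\rho_+)t_k}\Big(\prod_{j=k+1}^{k+i}b_{k-1,j}\Big)f_+f_+^\top. \tag{13}$$

It remains to extend (11) up to $\tau^+\eta$. Put $\nu=1-\mathcal S_{k+1}(\tau^+)>0$. For $i=1$, (13) implies $\lambda_{k+1}(t)=O(\alpha^{2\nu})$. In particular, $\lambda_{k+1}<\alpha^\nu$ at time $T_k+\varepsilon\eta$ for small $\alpha$.

As long as $\lambda_{k+1}\le\alpha^\nu$ afterwards, (8) and (12) give $X\approx X_k$. By Lemma B.5 this implies (11), with constants independent of the stopping time. Then (13) again gives $\lambda_{k+1}=O(\alpha^{2\nu})$. So $\lambda_{k+1}$ cannot reach $\alpha^\nu$ by time $\tau^+\eta$, and (11) and (13) hold up to that time. If every $\theta_{k,i}$ is nonzero, (13) is (10), and (H$_k$) follows.

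**Step 3: regularity is sufficient.** For regular data the induction runs through $k=m$. Choose one time inside each of the first $m$ plateaus. Before the first chosen time, $\beta\approx0$. Between consecutive chosen times, and after the last, $\beta(t)\approx g_k(t-T_k)$ for the corresponding $k$.

On that interval, $g_l(t-T_l)\approx\beta_l$ for $l<k$ and $g_l(t-T_l)\approx\beta_{l-1}$ for $l>k$. The sum in (4) telescopes, which proves (4) and hence (2). The statement on singular values follows from (H$_k$) and (6).

**Step 4: regularity is necessary.** Let $k$ be the first index at which landing fails or some $\theta_{k,i}$ vanishes. Then (H$_{k-1}$) holds, so Step 1 applies.

If $\zeta_k$ does not land, Lemma B.3 gives $\inf_t\mathcal L(g_k(t))>\ell_k$. By (11), the limit (2) fails for $\tau$ slightly above $\tau_k$.

Otherwise $\theta_{k,i}=0$ for some $i$. Put $j=k+i$ and
$$D_\alpha(\tau)=\frac1{2\eta}\sum_{a\le j}\log\lambda_a(\tau\eta),\qquad D(\tau)=\sum_{a\le j}(\mathcal S_a(\tau)-1).$$
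The logarithms are finite because $Z$ has constant rank at least $m$. By (13),
$$\limsup_{\alpha\to0}D_\alpha(\tau^+)<D(\tau^+). \tag{14}$$

The matrix $X$ is analytic in time, so Rellich's theorem gives piecewise analytic ordered eigenpairs, with $\dot\lambda_a=2\lambda_aq_a^\top Mq_a$. Hence $D_\alpha'(\tau)\le\Phi(X(\tau\eta))$ almost everywhere. Here $\Phi(X)$ is the maximum of $\sum_{a\le j}q_a^\top M(X)q_a$ over ordered orthonormal eigenbases of $X$. By compactness, $\Phi$ is upper semicontinuous and bounded on bounded sets.

For $l\le j$, the top $l$ eigenvectors of $X_l$ lie in $\ker M_l$. Ky Fan's maximum principle then gives
$$\Phi(X_l)=\sum_{a\le j-l}\sigma_a^{(l)},$$
which is the slope of $D$ on $(\tau_l,\tau_{l+1})$.

Suppose (2) holds. By (6), $X(\tau\eta)\to X_l$ on plateau $l$. Integrate from $\tau^+$ to some $\tau\in(\tau_j,\tau_{j+1})$. The reverse Fatou lemma and (14) give $\limsup D_\alpha(\tau)<D(\tau)=0$. But $X(\tau\eta)\to X_j$, which has rank $j$, so $D_\alpha(\tau)\to0$. This contradiction completes the proof. ∎

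## C Complete Proofs for Explicit Classes of Data

### C.1 A lower bound on each loss drop

In this subsection and the next, the spectra are assumed simple.

**Lemma C.1.** *With $\sigma=\sigma_1^{(k-1)}$ and $\lambda=\|\Sigma\|$, we have $\lim_{t\to\infty}\mathcal L(g_k(t))\le\ell_{k-1}-\sigma^2/(2\lambda)$.*

*Proof.* Write $\zeta_k-(Z_{k-1},0)=\Delta=(\Delta_A;\Delta_V)$, and put
$$\varrho=\tfrac12\|\Delta\|_F^2,\qquad p=\Delta_A\Delta_V^\top,\qquad h=g_k-\beta_{k-1},\qquad E=\ell_{k-1}-\mathcal L(g_k).$$
The nuclear norm of $p$ is at most $\varrho$. Since $M_{k-1}Z_{k-1}=0$, we have $\langle R_{k-1},h\rangle=\langle R_{k-1},p\rangle\le\sigma\varrho$. Expanding the loss gives
$$E=\langle R_{k-1},p\rangle-\tfrac12\|h\|_\Sigma^2.$$
As $h\ne0$, we can write $E=\varrho(\sigma-w^2)$ with $w>0$ and $\|h\|_\Sigma^2\le2\varrho w^2$.

The derivative of the predictor at $\zeta_k$ in the direction $\Delta$ is $h+p$. Therefore
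$$\dot\varrho=\langle R_{k-1}-h\Sigma,\ h+p\rangle=2E-\langle h,p\rangle_\Sigma\ge2\varrho\Big(\sigma-w^2-w\sqrt{\lambda\varrho/2}\Big). \tag{15}$$
The Cauchy–Schwarz inequality gives $\dot E=\|\dot\zeta_k\|_F^2\ge\dot\varrho^2/(2\varrho)$.

By Lemma B.4(i), as $t\to-\infty$ we have $\varrho\to0$, $w\to0$ and eventually $\dot\varrho>0$. Consider the maximal initial interval on which $\dot\varrho>0$ and $\varrho<\sigma/\lambda$, and use $\varrho$ as the variable there. Then
$$\sigma-w^2-2\varrho w\frac{dw}{d\varrho}=\frac{dE}{d\varrho}\ge\frac{\dot\varrho}{2\varrho}\ge\sigma-w^2-w\sqrt{\lambda\varrho/2}.$$
Thus $\frac{dw}{d\varrho}\le\frac{d}{d\varrho}\sqrt{\lambda\varrho/2}$, and so $w\le\sqrt{\lambda\varrho/2}$. With (15), this yields
$$E\ge\sigma\varrho-\tfrac12\lambda\varrho^2,\qquad \dot\varrho\ge2\varrho(\sigma-\lambda\varrho).$$
The second inequality forces $\varrho\to\sigma/\lambda$ at the end of the interval, whether that end is finite or infinite. The first then gives $\sup E\ge\sigma^2/(2\lambda)$. ∎

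**Lemma C.2.** *At a critical point, the projector $P$ onto the range of $A$ commutes with $K$, and $\beta=PC\Sigma^{-1}$. The trajectory $\zeta_k$ lands whenever $(\sigma_1^{(k-1)})^2>\|\Sigma\|\mu_{k+1}$.*

*Proof.* The equation $R^\top A=0$ gives $\beta=PC\Sigma^{-1}$. The equation $RV=0$ then gives $(I-P)KP=R\beta^\top=0$. So $P$ commutes with $K$, and the loss is $\frac12\operatorname{tr}((I-P)K)$.

Every critical value of width $k$ other than $\ell_k$ is therefore at least $\ell_{k-1}-\mu_{k+1}/2$. The loss along the bounded trajectory $\zeta_k$ tends to a critical value. By Lemma C.1 this value is $\ell_k$, and Lemma B.3 gives landing. ∎

### C.2 Analytic dependence on the covariance

**Lemma C.3.** *For fixed $C$, the set of $\Sigma$ with simple spectra for which all $\zeta_k$ land is open. Each $\theta_{k,i}^2$ is real-analytic on this set.*

*Proof.* Fix $\Sigma_0$ in the set and a large time $t_*$. We first extend $N_k(t)$ holomorphically to a complex neighborhood of $\Sigma_0$ that does not depend on $t$.

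For $t\le-t_*$, use Lemma B.4(i) and the formula $\Pi_k=W(W^\top W)^{-1}W^\top$ with $W=(U,F)$. On $[-t_*,t_*]$, use analytic dependence of solutions on parameters.

For $t\ge t_*$, write (9) in an analytic chart near $\beta_k$ and complexify. By Lemma B.5 the equilibrium is linearly stable at $\Sigma_0$. For nearby complex $\Sigma$, it therefore attracts a fixed complex neighborhood at a uniform exponential rate. The trajectory lies in this neighborhood at time $t_*$. This proves openness. It also shows that the extended $N_k(t)$ converges uniformly and exponentially to holomorphic limits $N_\pm$.

After shrinking the neighborhood, $\rho_\pm$ remains a simple eigenvalue of $N_\pm^{[i]}$ with strictly largest real part, and $\rho_\pm,f_\pm$ extend holomorphically. Thus $\exp(t(N_\pm^{[i]}-\rho_\pm I))$ is uniformly bounded for $t\ge0$. By Grönwall's inequality, the holomorphic functions $\theta_h$ from the proof of Lemma B.2 are bounded uniformly in $h$. By Montel's theorem a subsequence has a holomorphic limit. At real $\Sigma$ this limit is $\theta_{k,i}$. Squaring removes the dependence on local choices of sign. ∎

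### C.3 AGF in action: proofs for Sections 4 and 5

**Proof of Proposition 4.** Here $K=\sum_i(\sigma_i^2/s_i)u_iu_i^\top$. Suppose the stated equalities hold for all indices below $k$. Then $R_{k-1}=\sum_{i\ge k}\sigma_iu_iv_i^\top$. Uniqueness in Lemma B.4 gives
$$\zeta_k=(Z_{k-1},\,a(t)z_k^{(0)}),\qquad \dot a=(\sigma_k-s_ka^2/2)\,a.$$
The loss falls by $\sigma_k^2/(2s_k)$, so $\zeta_k$ lands exactly when $\mu_k=\sigma_k^2/s_k$. In that case, for $k<j\le m$, we have $N_k(t)z_j^{(0)}=\sigma_jz_j^{(0)}$ at all times. Up to sign, $z_j^{(0)}=z^{(k-1)}_{j-k+1}=z^{(k)}_{j-k}$. Thus (3) gives $|\theta_{k,i}|=1$. Induction on $k$ completes the proof. ∎

**Proof of Theorem 2.** The set $\mathcal G$ is open by continuity. The bound $\mu_{k+1}\le\|\Sigma^{-1}\|\sigma_{k+1}^2$ shows that (5) implies $\Sigma\in\mathcal G$. In particular, $\mathcal G$ contains all positive multiples of $I$. Along the segment from $\Sigma$ to $\|\Sigma\|I$, the norm is constant and every $\mu_j$ is nonincreasing. Hence $\mathcal G$ is connected.

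The matrix $C-R_k$ has rank at most $k$, and $R_kR_k^\top\preceq\|\Sigma\|(I-P_k)K(I-P_k)$. For $j>k\ge0$, Weyl's inequalities therefore give
$$\sigma_j^2\le\big(\sigma^{(k)}_{j-k}\big)^2\le\|\Sigma\|\mu_j.$$
On $\mathcal G$, the intervals $[\sigma_j^2,\|\Sigma\|\mu_j]$ for $j\le m+1$ are disjoint, so the spectra are simple. Also $(\sigma_1^{(k-1)})^2\ge\sigma_k^2>\|\Sigma\|\mu_{k+1}$, so every $\zeta_k$ lands by Lemma C.2.

By Lemma C.3, the product $\prod_{k,i}\theta_{k,i}^2$ is real-analytic on $\mathcal G$. It equals $1$ at $\Sigma=I$ by Proposition 4. Its zero set is thus relatively closed and has measure zero. Theorem 1 applies on the complement. ∎

**Proof of Theorem 3.** Change the input and output bases orthogonally so that $C$ is diagonal. Along $\zeta_1$ and $\zeta_2$, output coordinates beyond the first two vanish and decouple from $M$. So we may take $C=\operatorname{diag}(\sigma_1,\sigma_2)$.

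Non-commutation means $\Sigma_{12}\ne0$. Flipping the second input and output coordinates if necessary, assume $\Sigma_{12}<0$. Then $\Sigma^{-1}$ and $K$ have positive entries, so $\mu_1>\mu_2>0$ and the spectra are simple.

Write $\zeta_1=(a;v)$, so that
$$\dot a=Cv-(v^\top\Sigma v)a,\qquad \dot v=Ca-\|a\|^2\Sigma v.$$
Viewed as a time-dependent linear system, this has nonnegative off-diagonal coefficients, so it preserves the nonnegative orthant. By Lemma B.4(ii), $\zeta_1$ is the limit of the solutions started at $e^{-\sigma_1T}z_1^{(0)}\ge0$ at time $-T$. Hence $\zeta_1\ge0$.

At any forward limit point, $a$ is a nonzero, nonnegative eigenvector of $K$, by Lemmas B.5 and C.2. It is therefore the Perron vector. Thus $\zeta_1$ lands, and in the limit both $a$ and $v\propto\Sigma^{-1}Ca$ have positive entries. This settles $m=1$. If $m=2$, then $\zeta_2$ lands by Lemma C.2, since $\mu_3=0$.

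It remains to show $\theta_{1,1}\ne0$. Let $\hat a,\hat v$ be the unit vectors along $a,v$, and let $\hat a^\perp,\hat v^\perp$ be their rotations by $\pi/2$. Let $(r_{ij})$ be the matrix of $R$ in these frames. Since $\|a\|=\|v\|$, we have $\dot{\hat a}=r_{21}\hat a^\perp$ and $\dot{\hat v}=r_{12}\hat v^\perp$. For $z=(\hat a^\perp;\hat v^\perp)/\sqrt2$, substitution gives
$$N_1z=\tfrac1{\sqrt2}\big(-r_{21}\hat a+r_{22}\hat a^\perp;\ -r_{12}\hat v+r_{22}\hat v^\perp\big)=\dot z+r_{22}z.$$
Consequently,
$$\Psi_1(t,s)z(s)=\exp\Big(\int_s^tr_{22}\Big)z(t),\qquad r_{22}=\sigma_1\hat a_2\hat v_2+\sigma_2\hat a_1\hat v_1.$$
At $-\infty$ we have $z\to\pm z_2^{(0)}$ and $r_{22}\to\sigma_2$. At $+\infty$ the residual is $R_1=r_{22}\hat a^\perp(\hat v^\perp)^\top$ with $r_{22}>0$, so $z\to\pm z_1^{(1)}$ and $r_{22}\to\sigma_1^{(1)}$. Convergence is exponential at both ends. By (7),
$$|\theta_{1,1}|=\exp\Big(\int_{-\infty}^0(r_{22}-\sigma_2)\,dt+\int_0^\infty\big(r_{22}-\sigma_1^{(1)}\big)\,dt\Big)>0.\qquad∎$$

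**Proof of Proposition 5.** We have $K=\operatorname{diag}(3,2,1)$. The nonzero singular values of $R_0,R_1,R_2$ are $(7,2,1)$, $(5,2)$ and $(2)$, so the spectra are simple.

The leading $2\times2$ blocks of $\Sigma$ and $C^\top C$ are
$$\begin{pmatrix}59/6&10\\10&11\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}25&24\\24&25\end{pmatrix},$$
and they do not commute. The vectors $z_1^{(0)}$, $z_1^{(1)}$ and $Z_1$ are supported on the input and output coordinates of this block. By uniqueness in Lemma B.4, $\zeta_1$ and $\zeta_2$ are the trajectories of the block problem, and they land by Theorem 3. The trajectory $\zeta_3$ lands by Lemma C.2, since $\mu_4=0$.

Along $\zeta_1$, the generator $N_1$ preserves the splitting between the block and the third coordinates. The vector $z_2^{(0)}$ is supported on the third coordinates, while $z_1^{(1)}$ is supported on the block. Hence $\theta_{1,1}=0$, and (2) fails by Theorem 1. ∎
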